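# Noise Thresholds of Tilted Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse additive models are used to decide which variables matter. Under least squares, a penalty of order $\sqrt{\log p/n}$ excludes all variables that are independent of the rest of the data, even when the model is wrong. This paper determines what replaces that level when the risk is tilted. With a tilt $\gamma$ within groups and a tilt $t$ between groups, the sharp distribution-free order is $n^{-1/4}$ for $t\le\gamma<0$, $(\log n)^{-1/2}$ for $\gamma>0$, and $1$ for $\gamma<\min\{t,0\}$. These orders hold for Gaussian kernels and a fixed, sufficiently wide response range. Over kernels with capacity exponent $\alpha$, the first becomes $n^{-1/(2+\alpha)}$. The upper bounds cover every global minimizer and need no restricted strong convexity or correct specification. The third region contains the tilts recommended for data that are both contaminated and imbalanced. There, no vanishing penalty can guarantee that pure noise is excluded.

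## 1. Introduction

An additive model predicts a response $Y$ from $X=(X_1,\dots,X_p)$ by

$$f(X)=b+\sum_{j=1}^p f_j(X_j).$$

Its sparse version penalizes the sum of the component norms and reports the variables with $f_j\ne0$ (Ravikumar et al., 2009). Wang et al. (2023) combined this scheme with tilted empirical risk minimization (Li et al., 2021). Their tilted sparse additive model (T-SpAM) uses a negative tilt against outliers, a positive tilt against imbalance, and two nested tilts against both.

A minimal demand on a selection method is that it ignore columns of random numbers appended to the data. We ask how large the penalty of T-SpAM must be to meet this demand, and call the answer the *noise threshold*. The contributions are as follows.

- *Distribution-free exclusion.* Whenever $\gamma\ge\min\{t,0\}$, a vanishing penalty sets every noise component exactly to zero, although the objective may be nonconvex.
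- *Matching lower bounds.* Both signs of the tilt raise the threshold, for different reasons. Under a negative tilt, a noise variable can be selected because it helps *another* variable overfit. This also affects the Lasso with the Welsch loss.
- *Multi-objective learning.* When $\gamma<\min\{t,0\}$, the objective can use a noise variable as a coin, and the threshold does not vanish.

*Table 1. Noise thresholds under the conditions of Corollary 4.2. The first row is the classical baseline.*

| Tilts | Typical use | Threshold | Why noise enters |
|---|---|---|---|
| $t=\gamma=0$ | least squares | $O(\sqrt{\log p/n})$ | chance correlation |
| $t\le\gamma<0$ | robustness | $\Theta(n^{-1/4})$ | assisted overfitting |
| $\gamma>0$ | imbalance | $\Theta((\log n)^{-1/2})$ | a few heavily weighted points |
| $\gamma<\min\{t,0\}$ | both | $\Theta(1)$ | randomization lowers the risk |

**Related works:** The level $\sqrt{\log p/n}$ goes back to Donoho & Johnstone (1994), and our baseline uses the witness argument of Wainwright (2009). Giacobino et al. (2017) and Sardy et al. (2026) calibrate penalties under the null hypothesis that all variables are noise. Here the other variables are arbitrary, and they drive the two intermediate rates.

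For nonconvex objectives, Loh (2017) and Loh & Wainwright (2017) obtain support recovery at the classical level under restricted strong convexity. Dinh & Ho (2020) use a penalty of order $n^{-1/4}$ for a fixed, correctly specified neural network. They show that irrelevant weights tend to zero, and obtain exact zeros from a second stage. Jordan et al. (2021) exclude independent noise with a different kernel objective. Theorem E.2 of Wang et al. (2023) concerns false selection under a single tilt. It does not assume independence, but its penalty is at least of constant order in our normalization.

The benefit of randomization for groupwise criteria is known, as is the use of features to simulate it (Cotter et al., 2019; Agarwal & Deshpande, 2022). Section 4 locates the tilts for which this occurs. Our negative-tilt example uses many nearly tied valleys, a picture familiar from disordered systems (Chatterjee, 2014). We know of no earlier determination of the three tilted thresholds.

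## 2. Tilted Sparse Additive Models

Let $K_j$ be a measurable kernel on a subset of $\mathbb R$, with separable reproducing kernel Hilbert space $\mathcal H_{K_j}$. We identify a fit $f=b+\sum_j f_j$ with the tuple $(b,f_1,\dots,f_p)$ and put $\Omega(f)=\sum_j\|f_j\|_{K_j}$. The *Gaussian kernel* means $e^{-(x-x')^2/2}$ on $\mathbb R$.

The sample has $k\ge1$ independent groups. Group $g$ consists of $n$ independent draws from a law $\rho_g$.

**Definition 2.1.** For $t,\gamma\neq0$, let

$$A_g(f)=\frac1n\sum_{i\in g}e^{\gamma(y_i-f(x_i))^2},\qquad \mathcal R_g=\frac1\gamma\log A_g,\qquad \mathcal J=\frac1t\log\Big(\frac1k\sum_{g=1}^k e^{t\mathcal R_g}\Big).$$

A *minimizer* is any global minimizer of

$$\mathcal J(f)+\lambda\Omega(f),\qquad\lambda>0.\tag{1}$$

A single tilt corresponds to $k=1$ and $t=\gamma$. For $t=\gamma=0$, $\mathcal J$ denotes the pooled mean squared error.

*Remark 2.2.* The penalty $\Omega$ is that of the random-feature T-SpAM of Wang et al. (2023, eq. (6)), written for a general kernel. We add a free intercept, since otherwise even least squares would select a noise variable to imitate a constant.

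## 3. Theoretical Analysis

We state the assumptions, then the upper and lower bounds. The proofs are in **Appendices B–D**. Let $S=\{1,\dots,s\}$ and $N=\{s+1,\dots,p\}$, with $1\le s<p$.

**Assumption 3.1.** $|Y|\le M$, and $K_j(x,x)\le1$ for all $j$ and $x$.

**Assumption 3.2.** (Pure noise) Under each $\rho_g$, the vector $X_N$ is independent of $(X_S,Y)$. Its law $\nu$ does not depend on $g$.

**Assumption 3.3.** (Capacity $\alpha$) For each $j\in S$, the unit ball $B_j$ of $\mathcal H_{K_j}$ has covering numbers satisfying $\log\mathcal N(B_j,L^2(\mu),\epsilon)\le c_\alpha\epsilon^{-\alpha}$ for all probability measures $\mu$ and all $\epsilon>0$. Here $0<\alpha<2$. We write $\alpha=2$ when no such condition is imposed.

A fit *selects noise* if $f_j\ne0$ for some $j\in N$. Constants may depend on $t,\gamma,M,k,s,\alpha,c_\alpha$, but not on $n$, $p$ or the laws.

**Definition 3.4.** The noise threshold $\lambda_n^*$ is the supremum of the $\lambda$ with the following property: for some laws satisfying Assumptions 3.1–3.2, the probability that some minimizer selects noise exceeds $1/2$.

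### 3.1. Upper Bounds on the Noise Threshold

**Theorem 3.5.** *Suppose that Assumptions 3.1–3.3 hold. Let $n\ge2$, $0<\delta<1$ and $\lambda_0=\sqrt{\log(2p/\delta)/n}$. There is a constant $C$, independent of $\delta$, such that in each case below no minimizer selects noise, with probability at least $1-\delta$:*

1. *$t=\gamma=0$ and $\lambda\ge C\lambda_0$;*
2. *$t\le\gamma<0$ and $\lambda\ge C(n^{-1/(2+\alpha)}+\lambda_0)$;*
3. *$\gamma>0$, $\log(2p/\delta)\le\sqrt n$ and $\lambda\ge C(\log n)^{-1/2}$.*

*In case 2 with $\alpha=2$, $C$ can be taken independent of $s$ if $n^{-1/4}$ is replaced by $(\log(2s)/n)^{1/4}$.*

The excess over $\lambda_0$ comes only from fits of large norm.

**Corollary 3.6.** *Suppose that Assumptions 3.1–3.2 hold and that $t\le\gamma<0$ or $\gamma>0$. For every $R_0$ there is $C(R_0)$ with the following property. If $\lambda\ge C(R_0)\lambda_0$, then with probability at least $1-\delta$ no minimizer with $\Omega(f)\le R_0$ selects noise. The same holds for minimizers of (1) under the constraint $\Omega(f)\le R_0$.*

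*Remark 3.7.* Cases 2 and 3 also cover the coefficient penalty of Wang et al. (2023, eq. (4)), normalized as $\lambda\sqrt{kn}\sum_j\|\mathbf c_j\|_2$ for $f_j=\sum_i c_{ji}K_j(x_{ij},\cdot)$. Their proofs use only that the penalty is a sum over $j$ of terms that are at least $\lambda\|f_j\|_{K_j}$ and vanish when the component is removed.

### 3.2. Matching Lower Bounds

**Theorem 3.8.** *Let $\gamma>0$, $M>0$ and $0<\delta<1$, and let the kernels be Gaussian. There is $c>0$ such that the following holds for all large $n$ and every $\lambda\le c(\log n)^{-1/2}$. For some laws satisfying Assumptions 3.1–3.2, every minimizer selects noise with probability at least $1-\delta$. The response can be taken to be a function of $X_1$.*

The objective is convex when $t,\gamma>0$, so convexity does not preserve the classical threshold. The exponential weights can concentrate on a few leverage points, and a noise variable then needs to correlate only with those points.

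**Theorem 3.9.** *Let $t\le\gamma<0$ and $|\gamma|M^2\ge C_0$, where $C_0$ is an absolute constant. In each setting below, there are penalties $\lambda_n$ and laws satisfying Assumptions 3.1–3.2 under which every minimizer selects noise with probability tending to one:*

1. *Gaussian kernels, with $\lambda_n\asymp n^{-1/4}$;*
2. *for each $\alpha\in(0,2)$, a fixed choice of kernels satisfying Assumption 3.3, with $\lambda_n\asymp n^{-1/(2+\alpha)}$;*
3. *linear kernels on $[-1,1]$, so that $\Omega$ is the Lasso penalty, with $p=s+1\asymp n^{1/3}$ and $\lambda_n\asymp n^{-1/3}$.*

*Remark 3.10.* In the hard instance, the population objective has two optimal intercepts and a free choice of sign in each of $m$ blocks. A coin that switches between the intercepts leaves the population risk unchanged. It does, however, equalize the sampling variances of the blocks, which lets the signs overfit by a further amount of order $\sqrt{m/n}$. The Gaussian kernel affords $m\asymp\lambda^{-2}$ blocks, and the coin costs $O(\lambda)$. The coin therefore pays for itself until $\lambda\asymp n^{-1/4}$.

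The proof replaces the logarithm by its tangent line. It therefore also applies to the penalized Welsch, or correntropy, loss $1-e^{\gamma(y-f(x))^2}$.

## 4. Extensions: Multi-objective Learning and Classification

The remaining tilts satisfy $\gamma<\min\{t,0\}$. They include $\gamma<0<t$, which suppresses outliers within groups while balancing the groups. The proofs are in **Appendix E**.

**Theorem 4.1.** *Let $k\ge2$ and $\gamma<\min\{t,0\}$. Let the kernels be Gaussian and let $M$ be large enough in terms of $t,\gamma,k$. There are $c>0$ and laws satisfying Assumptions 3.1–3.2, not depending on $n$, with the following property. With probability tending to one, every minimizer selects noise for every $\lambda\le c$.*

*Conversely, under Assumption 3.1 every minimizer is constant when $\lambda>\max\{M^2,6M+4\}$.*

Theorems 3.5, 3.8, 3.9 and 4.1 together cover all nonzero tilts.

**Corollary 4.2.** *Fix $t,\gamma\ne0$, $k$, $s$ and a sufficiently large $M$, with $t=\gamma$ if $k=1$. For Gaussian kernels and $\log p\le\sqrt n/2$,*

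$$\lambda_n^*\asymp\begin{cases}n^{-1/4},&t\le\gamma<0,\\ (\log n)^{-1/2},&\gamma>0,\\ 1,&\gamma<\min\{t,0\}.\end{cases}$$

In classification, the last effect needs no specially designed noise.

**Proposition 4.3.** *Use the logistic loss in Definition 2.1, with the two classes as groups. Suppose that $X$ has the same fixed law in both classes, and that some $h\in\mathcal H_{K_p}$ has $\operatorname{Var}h(X_p)>0$. Let $t>0$ and let the kernels be bounded.*

1. *If $\gamma<-1$, there is $c>0$, depending on the law, such that with probability tending to one no constant fit minimizes (1) for any $\lambda\le c$.*
2. *If $-1\le\gamma<0$, then for every fit some constant has no larger population tilted risk in either class.*

*Remark 4.4.* The boundary $|\gamma|=1$ is the mixability constant of the logarithmic loss (Vovk, 1998). The hierarchical experiments of Li et al. (2021) combine a sample-level tilt of $-2$ with a positive class-level tilt, which falls in the range of part 1.

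## 5. Conclusion

We have determined the order of the penalty that T-SpAM needs in order to ignore pure noise. It vanishes exactly when $\gamma\ge\min\{t,0\}$, and in that region a norm constraint restores the classical level.

The results are worst-case statements about global minimizers, and the laws in Section 3.2 depend on $n$. Three questions remain open: the sharp order for $\gamma<0$ when $|\gamma|M^2$ is small, the order for particular kernels on compact intervals, and the gap between the exponents $1/3$ and $1/4$ for the Lasso with growing $s$.

# Appendix

## A. Notations and Basic Facts

Write $A=(A_1,\dots,A_k)$ and $\|A\|_q=(k^{-1}\sum_g|A_g|^q)^{1/q}$. When $t\le\gamma<0$, we have $q=t/\gamma\ge1$ and $\|A(f)\|_q=e^{\gamma\mathcal J(f)}$.

The risk $\mathcal J$ is nondecreasing in $t$, in each $\mathcal R_g$ and in each individual loss. Adding a constant to all losses, or to all $\mathcal R_g$, adds that constant to $\mathcal J$. Hence $\mathcal J$ lies between the smallest and the largest loss. Also $|f(x)-b|\le\Omega(f)$.

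Comparison with $f=0$ shows that every minimizer satisfies

$$\mathcal J(f)+\lambda\Omega(f)\le M^2,\qquad\Omega(f)\le M^2/\lambda,\qquad|b|\le2M+\Omega(f).\tag{2}$$

The last bound holds because some residual has absolute value at most $M$. These bounds and the representer theorem give the existence of minimizers.

A constant variable has a zero component at every minimizer, since the intercept is free. In the lower bounds, all unspecified variables are constant.

## B. Proofs of Theorem 3.5 and Corollary 3.6

**Proof sketch:** We compare a fit with the fits obtained by freezing its noise part at one value. The error of this comparison is proportional to the norm of the noise part, and so is the saving in the penalty.

Below, $\epsilon_i$ and $\epsilon_{il}$ are independent random signs.

**Lemma B.1.** (Maurer, 2016) *Let $\mathcal T$ be countable. Suppose that $\psi_i:\mathcal T\to\mathbb R$ and $\varphi_i:\mathcal T\to\ell_2$ satisfy $\psi_i(\tau)-\psi_i(\tau')\le\|\varphi_i(\tau)-\varphi_i(\tau')\|$. Then*

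$$\mathbb E\sup_\tau\sum_i\epsilon_i\psi_i(\tau)\le\sqrt2\,\mathbb E\sup_\tau\sum_{i,l}\epsilon_{il}\varphi_i(\tau)_l.$$

Write $f=u+v$, where $u=b+\sum_{j\in S}f_j$ and $v=\sum_{j\in N}f_j$. For a fixed value $z$ of $X_N$, the fit $u+v(z)$ is $u$ with a shifted intercept.

**Lemma B.2.** *Let $R\ge1$ and $\phi(x)=e^{\gamma x^2}$. Let $L$ bound $|\phi'|$ and $|\phi''|$ on $[-M-2R,M+2R]$. With probability at least $1-\delta$, for all $g$ and all $f$ with $|b|+\Omega(f)\le R$,*

$$\Big|A_g(f)-\int A_g(u+v(z))\,d\nu(z)\Big|\le\varepsilon\,\Omega(v),\qquad\varepsilon=CL\Big(\frac{R^{\alpha/2}}{\sqrt n}+\lambda_0\Big).\tag{3}$$

*For $\alpha=2$, the only dependence on $s$ is a factor $\sqrt{\log(2s)}$ in the first term.*

*Proof.* Fix a group and condition on its values of $(X_S,Y)$. Write $v=\omega h$ with $\Omega(h)=1$ and $0<\omega\le R$. For scalars $|u|\le R$ and $|h|\le1$, put

$$F_i(u,h,\omega)=\frac{\phi(y_i-u-\omega h)-\phi(y_i-u)}{\omega}=-h\int_0^1\phi'(y_i-u-\theta\omega h)\,d\theta.$$

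The difference in (3), divided by $\omega$, is the centered average of the independent variables $F_i(u(x_i),h(x_i),\omega)$. The function $F_i$ and its three partial derivatives are bounded by $L$. Its increments are therefore at most

$$2L\big(\min\{|u-u'|,1\}+|h-h'|+\min\{|\omega-\omega'|,1\}\big).$$

Let $\Phi:\mathbb R\to\ell_2$ be a feature map of the Gaussian kernel. Then $\|\Phi(u)-\Phi(u')\|$ is within a factor $\sqrt2$ of $\min\{|u-u'|,1\}$. Symmetrize, and apply Lemma B.1 on a countable dense set with $\varphi_i=CL(\Phi(u(x_i)),h(x_i),\Phi(\omega))$. The expected supremum of the centered average is at most $CL(2T_1+T_2)/n$, where

$$T_1=\mathbb E\sup_u\sum_{i,l}\epsilon_{il}\Phi(u(x_i))_l,\qquad T_2=\mathbb E\max_{j\in N}\Big\|\sum_i\epsilon_iK_j(x_{ij},\cdot)\Big\|_{K_j}.$$

The term for $\omega$ is at most $T_1$ because the constants in $[0,R]$ are admissible functions $u$.

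Each norm in $T_2$ has mean at most $\sqrt n$ and changes by at most $2$ when one sign changes. Thus $T_2\le\sqrt n(1+\sqrt{2\log p})$.

For $\alpha<2$, the process in $T_1$ is sub-Gaussian for the metric $\sqrt{2n}\min\{\|u-u'\|_n,1\}$, where $\|\cdot\|_n$ is the empirical $L^2$ norm. Assumption 3.3 and Dudley's inequality give

$$T_1\le C\sqrt n\int_0^1(R/x)^{\alpha/2}dx\le C\sqrt n\,R^{\alpha/2}.$$

For $\alpha=2$, use the identity map in place of $\Phi$. The argument for $T_2$ then gives $T_1\le CR\sqrt{n\log(2s)}$.

Finally, one observation changes the supremum by at most $2L/n$. McDiarmid's inequality, applied to $\pm F_i$ in each group, proves (3). □

Let $f=u+v$ be a minimizer satisfying (3), and suppose that $\omega=\Omega(v)>0$. Optimality gives

$$\mathcal J(u+c)\ge\mathcal J(f)+\lambda\omega\qquad\text{for every constant }c.\tag{4}$$

**Case 2.** By (3) and the triangle inequality,

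$$\|A(f)\|_q\le\int\|A(u+v(z))\|_q\,d\nu(z)+\varepsilon\omega.$$

By (4), the integrand is at most $e^{-|\gamma|\lambda\omega}\|A(f)\|_q$. Using $1-e^{-x}\ge xe^{-x}$ and then (2), we obtain

$$\varepsilon\omega\ge e^{-|\gamma|\mathcal J(f)}\big(1-e^{-|\gamma|\lambda\omega}\big)\ge|\gamma|e^{-|\gamma|M^2}\lambda\omega.\tag{5}$$

Take $R=1+2M+2M^2/\lambda$, which covers all minimizers by (2). Here $L$ is a constant. If $\lambda\ge n^{-1/(2+\alpha)}$, then $\varepsilon\le C'(n^{-1/(2+\alpha)}+\lambda_0)$. This contradicts (5) once the constant in the theorem is large enough. The same calculation with the factor $\sqrt{\log(2s)}$ proves the last sentence of the theorem.

**Case 3.** Now $\phi$ is convex. For $\bar v=\int v\,d\nu$, Jensen's inequality and (3) give $A_g(u+\bar v)\le A_g(f)+\varepsilon\omega$. Since $A_g\ge1$, it follows that $\mathcal R_g(u+\bar v)\le\mathcal R_g(f)+\varepsilon\omega/\gamma$ for every $g$. Then (4) yields

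$$\varepsilon\ge\gamma\lambda.\tag{6}$$

Take the same $R$. We have $L\le C'\exp(2\gamma(M+2R)^2)$. If $\lambda\ge C(\log n)^{-1/2}$ with $C$ large, then $L\le C'n^{1/8}$, and hence $\varepsilon\le C'n^{-1/8}$, with $C'$ independent of $C$. This contradicts (6) for large $C$.

**Corollary 3.6.** Take $R=1+2M+2R_0$ and $\alpha=2$. Then $\varepsilon\le C'(R_0)\lambda_0$, so (5) or (6) gives a contradiction. In the constrained problem, both $0$ and $u+c$ are feasible, so (2) and (4) still hold.

**Case 1.** Let $\tilde f$ minimize (1) among fits that select no noise. Its residuals $r_i$ are independent of the noise variables. They satisfy $\sum_i r_i=0$ and $\|r\|_2^2\le knM^2$.

The sum $G_j=\sum_i r_iK_j(x_{ij},\cdot)$ is therefore conditionally centered for $j\in N$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$\max_{j\in N}\|G_j\|\le\|r\|_2\big(1+\sqrt{2\log(p/\delta)}\big).$$

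By convexity, the objective at any $f$ exceeds that at $\tilde f$ by at least $\sum_{j\in N}(\lambda-2\|G_j\|/(kn))\|f_j\|$. For $\lambda\ge C\lambda_0$, this is positive whenever $f$ selects noise. □

## C. Proof of Theorem 3.8

**Proof sketch:** A fit that selects no noise can put little weight on rare observations. The remaining data then force a steep slope, which makes the rare residuals too large.

Put $L_0=\log(4k/\delta)$ and $L_1=4kL_0/\delta$, and define

$$c_0=\frac{2}{3k}e^{-\gamma(M^2+|t|^{-1}\log k)},\qquad B=\frac{2(1+2\sqrt{L_1})}{c_0M},\qquad x_0=\frac1{8\sqrt3BM},\qquad\tau=B\lambda.$$

For large $n$ we have $\tau\le\min\{1,x_0/2\}$. In every group, let $(X_1,Y)=(x_0,0)$ with probability $L_0/n$. Otherwise let it be $(\tau,M)$ or $(-\tau,-M)$, with equal probabilities. Let $X_p$ be uniform on $\{3,6,\dots,3n^3\}$.

For large $n$, the following hold together with probability at least $1-\delta$:

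- each group has at least $n/3$ observations at each of $\pm\tau$, and at least one at $x_0$;
- at most $L_1$ observations in total lie at $x_0$;
- the values $x_{ip}$ are distinct.

On this event, suppose that $f=b+f_1$ is a minimizer, with residuals $r_i$. For $i\in g$, put

$$w_i=-\frac{\partial\mathcal J}{\partial f(x_i)}=\frac{2\theta_g r_ie^{\gamma r_i^2}}{nA_g},\qquad\theta_g=\frac{e^{t\mathcal R_g}}{\sum_{g'}e^{t\mathcal R_{g'}}}.$$

Write $K_x=K(x,\cdot)$. The first-order conditions give $\sum_i w_i=0$ and $\|\sum_i w_iK_{x_{ij}}\|\le\lambda$ for $j=1,p$. By diagonal dominance, the Gram matrix of the $x_{ip}$ has smallest eigenvalue at least $1/2$. Hence $\|w\|_2\le\sqrt2\lambda$.

Let $W_+,W_-,W_0$ be the sums of the $w_i$ at $\tau,-\tau,x_0$. Then $|W_0|\le\sqrt{2L_1}\lambda$. We also have $\|K_\tau-K_{-\tau}\|\ge\tau$ and $\|K_x-K_{x'}\|\le\sqrt2$. Since the three sums add to zero, the condition for $j=1$ gives

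$$|W_\pm|\,\tau\le\lambda+\sqrt2|W_0|\le(1+2\sqrt{L_1})\lambda.$$

The group with the largest $\theta_g$ has $\theta_g\ge1/k$. By (2), it also has $\mathcal R_g\le M^2+|t|^{-1}\log k$. Thus $|W_\pm|\ge c_0|r_\pm|$, where $r_\pm$ are the residuals at $\pm\tau$. It follows that $|r_\pm|\le M/2$. In particular $f(\tau)>0$, and $f_1'\ge M/(2B\lambda)$ somewhere in $(-\tau,\tau)$.

For the Gaussian kernel, $\|f_1''\|_\infty\le\sqrt3\|f_1\|\le\sqrt3M^2/\lambda$. By the choice of $x_0$, we get $f_1'\ge M/(4B\lambda)$ on $[\tau,x_0]$. Therefore $f(x_0)\ge c_1/\lambda$, where $c_1=Mx_0/(8B)$.

Every group contains $x_0$, so every $\mathcal R_g$ is at least $c_1^2/\lambda^2-\gamma^{-1}\log n$. For $\lambda\le c_1\sqrt{\gamma/(2\log n)}$ and large $n$, this exceeds $M^2$, contradicting (2). □

## D. Proof of Theorem 3.9

**Proof sketch:** We first build a block with two optimal intercepts and two optimal signs. We then take $m$ such blocks and compare how much their signs can overfit with and without a coin.

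Rescaling $Y$ and $f$ by $\sqrt{|\gamma|}$ multiplies $\lambda$ by a constant and preserves $q=t/\gamma$. We may therefore assume $\gamma=-1$.

**Lemma D.1.** *For a sufficiently large $a$ and all sufficiently small $\eta\ge0$, there are positive measures $P_\eta$ and $Q$, on eight and four fixed atoms in $[-3a-1,3a+1]$, with the following properties. Write*

$$U_\eta(w)=\int e^{-(y-w)^2}dP_\eta(y),\qquad V(w)=\int e^{-(y-w)^2}dQ(y),\qquad T=\{\pm a,\pm3a\}.$$

1. *The weights of $P_\eta$ are affine in $\eta$, and $U_\eta=1$ on $T$. Moreover, $U_\eta'=\eta$ at $-a,3a$, and $U_\eta'=-\eta$ at $-3a,a$.*
2. *The functions $U_0$ and $V$ have maximum $1$, attained exactly on $T$ and on $\{\pm2a\}$ respectively. Their second derivatives are negative there.*
3. *The numbers $v_\pm=\frac12\int(e^{-(y\mp3a)^2}-e^{-(y\mp a)^2})^2dP_\eta(y)$ are positive and distinct.*

*Proof.* For $w\in T$, place atoms at $w\pm d_w$, where $d_w=1/4$ for $w>0$ and $d_w=1/2$ for $w<0$. Property 1 prescribes eight linear equations in the eight weights. As $a\to\infty$, their matrix tends to a block-diagonal matrix with the invertible blocks

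$$e^{-d_w^2}\begin{pmatrix}1&1\\2d_w&-2d_w\end{pmatrix}.$$

The system is therefore solvable for large $a$. At $\eta=0$, the weights tend to $e^{d_w^2}/2>0$.

On the region nearest to $w$, the function $U_0(w+x)$ converges uniformly, with two derivatives, to $e^{-x^2}\cosh(2d_wx)$. This limit is at most $e^{-x^2/2}$ and has second derivative at most $-1$ at zero. Since $U_0(w)=1$ and $U_0'(w)=0$ exactly, property 2 follows for $U_0$. Construct $Q$ in the same way around $\pm2a$, with zero slopes and $d_w=1/2$.

At $\eta=0$, we have $v_+\to e^{-1/16}$ and $v_-\to e^{-1/4}$. Fix a large $a$. Positivity of the weights and property 3 then persist for small $\eta$. □

Let $\Sigma$ be the Gaussian Gram matrix of $-\frac12,0,\frac12$. For $\beta=(\beta_{-1},\beta_0,\beta_1)$, the least norm of an interpolant is $\|\beta\|_\Sigma=(\beta^\top\Sigma^{-1}\beta)^{1/2}$. Put

$$\mathbf e=(-1,0,1),\qquad\kappa=\|\mathbf e\|_\Sigma=\sqrt{2/(1-e^{-1/2})}<2.3,\qquad\Theta=\{\pm2a\}\times\{\pm a\mathbf e\}.$$

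Define

$$W(b,\beta)=U_\eta(b+\beta_{-1})+V(b+\beta_0)+U_\eta(b+\beta_1),\qquad H=W-\frac{2\eta}\kappa\|\beta\|_\Sigma.$$

On $\Theta$, we have $W=3$ and $H=H^*:=3-2a\eta$.

**Lemma D.2.** *For sufficiently small fixed $\eta>0$, there is $c>0$ such that*

$$H(b,\beta)\le H^*-c\min\{\operatorname{dist}((b,\beta),\Theta),1\}^2\qquad\text{for all }(b,\beta).$$

*Proof.* It suffices to consider points with $H\ge H^*-a\eta/2$. Put $w_\sigma=b+\beta_\sigma$.

At such points $W\ge3-5a\eta/2$. By Lemma D.1, as $\eta\to0$ the vector $w$ is uniformly within $o(1)$ of some $w^0\in T\times\{\pm2a\}\times T$. Local concavity then gives $W\le3+o(\eta)$. Hence $\|\beta\|_\Sigma\le5a\kappa/4+o(1)<3a$.

The bound $\|f''\|_\infty\le\sqrt3\|f\|$ now gives

$$|w_1-2w_0+w_{-1}|\le\tfrac{\sqrt3}4\|\beta\|_\Sigma<1.3a.$$

The second difference of $w^0$ belongs to $2a\mathbb Z$, so it must be zero. Thus $w^0=b^0\mathbf 1+\beta^0$ for some $(b^0,\beta^0)\in\Theta$. Taylor's theorem and the prescribed slopes give

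$$W\le3+\eta(|w_1-w_{-1}|-2a)-c|w-w^0|^2.$$

Split $\beta$ into its odd and even parts under $\sigma\mapsto-\sigma$. They are orthogonal for $\|\cdot\|_\Sigma$. The odd part has norm $\kappa|w_1-w_{-1}|/2$, and the even part has norm at least $|\beta_0|$. Since $\|\beta\|_\Sigma<3a$,

$$\|\beta\|_\Sigma\ge\frac\kappa2|w_1-w_{-1}|+\frac{\beta_0^2}{6a}.$$

It follows that $H\le H^*-c|w-w^0|^2-\eta\beta_0^2/(3a\kappa)$. The linear map $(b,\beta)\mapsto(w,\beta_0)$ is invertible, which proves the lemma. □

Fix $a$ and $\eta$, and suppose that $M\ge3a+1$. We prove part 1 first.

**Step 1: the law.** Let $m$ be even, with $m\to\infty$ and $m=o(n)$. Put

$$\zeta=\sqrt{\frac m{kn}},\qquad\lambda=\frac{2\eta}{3\kappa\sqrt m},\qquad Z=2P_\eta(\mathbb R)+Q(\mathbb R).$$

All groups have the following law. Choose a block $l$ uniformly from $\{1,\dots,m\}$. Given $l$, draw a site $\sigma\in\{-1,0,1\}$ and a response by

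$$\Pr\big(\sigma,\ (-1)^lY\in dy\mid l\big)=\begin{cases}P_\eta(dy)/Z,&\sigma=\pm1,\\Q(dy)/Z,&\sigma=0.\end{cases}$$

Set $X_1=l\Delta+\sigma/2$, and let $X_p=\pm1/2$ be an independent fair coin.

Let $\beta_l$ be the vector of values of $f_1$ on block $l$. Choose $\Delta$ so large that the least norm of an interpolant is always within a factor $1\pm1/n$ of $(\sum_l\|\beta_l\|_\Sigma^2)^{1/2}$. If $\lambda\|f_1\|\le M^2$, Cauchy–Schwarz gives

$$\lambda\|f_1\|\ge\frac{2\eta}{3\kappa m}\sum_l\|\beta_l\|_\Sigma-O(1/n).\tag{7}$$

For every sign pattern $\chi\in\{\pm1\}^m$, the values $\beta_l=\chi_la\mathbf e$ can be interpolated at penalty $2a\eta/3+O(1/n)$.

**Step 2: the gain from choosing signs.** Write $l_i,\sigma_i$ for the block and site of observation $i$. For signs $z_i$, define

$$\Gamma=\max_{\chi\in\{\pm1\}^m}\frac1{kn}\sum_i e^{-(y_i-2az_i-\chi_{l_i}a\sigma_i)^2}-\frac3Z.$$

Let $\Gamma_+$, $\Gamma_-$ and $\Gamma_\circ$ correspond to $z_i\equiv1$, $z_i\equiv-1$ and $z_i=2x_{ip}$. Write each summand as $C_i+\chi_{l_i}D_i$. Then

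$$\Gamma=\frac1{kn}\sum_i\Big(C_i-\frac3Z\Big)+\frac1{kn}\sum_l\Big|\sum_{i:\,l_i=l}D_i\Big|.$$

In all three cases $\mathbb EC_i=3/Z$, because $W=3$ on $\Theta$. Given the block, $D_i$ is symmetric, by the symmetry $\sigma\mapsto-\sigma$. For $\Gamma_\pm$, its conditional variance is $v_+/Z$ in half of the blocks and $v_-/Z$ in the other half. For $\Gamma_\circ$, it is $(v_++v_-)/(2Z)$ in every block.

Each block sum is a sum of $kn$ independent, bounded, centered variables $D_i\mathbf 1\{l_i=l\}$. Its variance has order $n/m\to\infty$. The central limit theorem and uniform integrability show that its expected absolute value is $\sqrt{2/\pi}+o(1)$ times its standard deviation.

One observation changes $\Gamma$ by $O(1/n)$, so $\Gamma-\mathbb E\Gamma=O_P(n^{-1/2})=o_P(\zeta)$. Therefore all three gains are $O_P(\zeta)$, and

$$\Gamma_\circ-\max\{\Gamma_+,\Gamma_-\}=(c_*+o_P(1))\zeta,\tag{8}$$

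where

$$c_*=\sqrt{\frac2{\pi Z}}\left(\sqrt{\frac{v_++v_-}2}-\frac{\sqrt{v_+}+\sqrt{v_-}}2\right).$$

This constant is positive because $v_+\ne v_-$.

**Step 3: fits that select no noise.** Let $\hat A=k^{-1}\sum_gA_g$. Let $W_l$ and $H_l$ denote $W$ and $H$ evaluated at $(-1)^l(b,\beta_l)$. For $f=b+f_1$, write

$$\hat A(f)=\frac1{mZ}\sum_lW_l+\frac1m\sum_lE_l(b,\beta_l),$$

where $E_l/m$ is the centered contribution of block $l$.

Each block has $20$ possible outcomes $(\sigma,y)$. Let $\xi_l$ be $m$ times the sum, over these outcomes and all groups, of the absolute differences between frequencies and probabilities. Then $\mathbb E\xi_l^2\le C\zeta^2$. Moreover, $E_l$ is bounded by $\xi_l$ and is $C\xi_l$-Lipschitz.

Let $b^0$ be a point of $\{\pm2a\}$ nearest to $b$. Since $\Theta=-\Theta$, Lemma D.2 applies to each $H_l$. Using $-cd^2+C\xi_ld\le C'\xi_l^2$, we get

$$H_l+ZE_l(b,\beta_l)\le H^*+Z\max_\pm E_l(b^0,\pm a\mathbf e)+C'\xi_l^2.\tag{9}$$

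The same $b^0$ serves all blocks. The average of the maxima in (9) is therefore $\Gamma_+$ or $\Gamma_-$.

Uniformly over such fits, $|A_g-\hat A|\le2m^{-1}\sum_l\xi_l=O_P(\zeta)$. If $f$ is a minimizer, (2) gives $\|A\|_q\ge e^{-M^2}$. The power mean agrees with the arithmetic mean to first order along the diagonal, so $\mathcal J(f)=-\log\hat A+O_P(\zeta^2)$.

Now use the tangent bound $-\log\hat A\ge\log(Z/3)+1-Z\hat A/3$, together with (7) and (9). Any minimizer that selects no noise has objective at least

$$\log\frac Z3+\frac{2a\eta}3-\frac Z3\max\{\Gamma_+,\Gamma_-\}-O_P(\zeta^2).\tag{10}$$

**Step 4: a fit that uses the coin.** Take $b=0$ and $f_p(\pm1/2)=\pm2a$, with $\|f_p\|\le2a\kappa$. Let $f_1$ interpolate the pattern attaining $\Gamma_\circ$. Since $\|A\|_q\ge\hat A$, the objective is at most

$$\log\frac Z3+\frac{2a\eta}3-\frac Z3\Gamma_\circ+2a\kappa\lambda+O_P(\zeta^2).\tag{11}$$

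By (8), (11) is smaller than (10) with probability tending to one, provided $\zeta\ge B\lambda$ for a sufficiently large constant $B$. Take $m$ to be a sufficiently large multiple of $\sqrt n$, rounded to an even integer. Then $\lambda\asymp n^{-1/4}$, which proves part 1.

**Part 2.** On the sites $2l+\sigma/2$, $l\ge1$, define a block-diagonal kernel with $l$-th block $\omega_l\Sigma$. Here $\omega_l=2^{j(1-2/\alpha)}$ for $2^j\le l<2^{j+1}$. Use this kernel on $S$ and the Gaussian kernel on $N$.

Consider its integral operator for any probability measure. The blocks $l<L$ have total rank below $3L$, and the other blocks have total trace at most $\omega_L$. The eigenvalue of index $4L$ is thus at most $\omega_L/L\le CL^{-2/\alpha}$.

The unit ball is therefore an ellipsoid in $L^2$ with semi-axes at most $Ci^{-1/\alpha}$. Such an ellipsoid has metric entropy at most $C'\epsilon^{-\alpha}$ (see Steinwart et al., 2009). Hence Assumption 3.3 holds.

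Take $m$ to be a power of two, use the blocks $m\le l<2m$, and set $\lambda=2\eta m^{-1/\alpha}/(3\kappa)$. Then (7) and the penalty of a sign pattern are unchanged, so Steps 2–4 apply. The condition $\zeta\ge B\lambda$ holds for a suitable $m\asymp n^{\alpha/(2+\alpha)}$. This gives $\lambda\asymp n^{-1/(2+\alpha)}$.

**Part 3.** Use the $m$ variables $X_j=\sigma\mathbf 1\{l=j\}$, with coefficients $\theta_j$. Then $\beta_l=\theta_l\mathbf e$. For $\lambda=2\eta/(3m)$, their penalty $\lambda\sum_l|\theta_l|$ equals the main term of (7), and the coin costs $4a\lambda$. Steps 2–4 apply again. The condition $\zeta\ge B\lambda$ holds for a suitable $m\asymp n^{1/3}$. □

## E. Proofs of Theorem 4.1 and Proposition 4.3

**Proof of Theorem 4.1.** In group $g$, let $Y=ag$. Let $X_p$ be uniform on $\{1,\dots,k\}$. A fit that selects no noise is constant on the data.

Choose $t'\in(\gamma,\min\{t,0\})$. Any constant is at distance at least $a/2$ from all but at most one of the responses $a,2a,\dots,ka$. By monotonicity in $t$, its risk is at least

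$$\frac1{|t'|}\log\frac{k}{1+(k-1)e^{-|t'|a^2/4}}.$$

Since $|t'|<|\gamma|$, we can fix $a$ so that this exceeds $|\gamma|^{-1}\log k+2c'$ for some $c'>0$. We require $M\ge ak$.

Let $f_p$ interpolate $z\mapsto az$ on $\{1,\dots,k\}$. It predicts exactly on a fraction $1/k+o_P(1)$ of each group. Its risk is therefore at most $|\gamma|^{-1}\log k+o_P(1)$. With probability tending to one, it beats every constant for all $\lambda\le c'/\|f_p\|$.

For the converse, $\lambda>M^2$ and (2) give $\Omega(f)\le1$ and $|b|\le2M+1$. The squared losses of $f$ and of the constant $b$ then differ by at most $(6M+4)\Omega(f)$. Their risks differ by at most the same amount. If $\lambda>6M+4$, optimality forces $\Omega(f)=0$. □

**Proof of Proposition 4.3.** Let $\psi(x)=(1+e^{-x})^{-1}$ and $a=|\gamma|$. The two quantities $A_g$ are the class averages of $\psi(f)^a$ and $\psi(-f)^a$. Since $t>0$, every constant $b$ has

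$$\mathcal J(b)\ge-\tfrac12\log\big(\psi(b)\psi(-b)\big)\ge\log2.$$

Take $f=\theta(h(X_p)-\mathbb Eh(X_p))$. The function $h$ is bounded, so Taylor's theorem gives

$$\mathbb E\psi(\pm f)^a=2^{-a}\Big(1+\frac{a(a-1)}8\theta^2\operatorname{Var}h(X_p)+O(|\theta|^3)\Big).$$

If $a>1$, both expectations exceed $2^{-a}$ for a small fixed $\theta\ne0$. By the law of large numbers, $\mathcal J(f)$ converges to a value below $\log2$. This proves part 1.

If $a\le1$, let $f$ be any fit and choose $b$ with $\psi(b)=\mathbb E\psi(f(X))$. Concavity of $x\mapsto x^a$ gives $\mathbb E\psi(\pm f(X))^a\le\psi(\pm b)^a$. This proves part 2. □
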